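# The Price of Modeling in the Statistical Detection of Computer Misuse

Claude

*Autonomous unpublished manuscript*

***Abstract*— A misuse detector can be built from an estimate of the density of normal transactions (modeling) or without one (nonmodeling). We determine the largest saving in training data that the second approach can achieve. Transactions are drawn independently from a finite space $S$, the misuse density is supplied to the detector, and running time is not counted. Suppose that a method trained on $D$ normal transactions comes within $\varepsilon$ of the optimal error, in expectation, for every misuse density and every prior probability of misuse. We convert it into a density estimator with expected $L_1$ error $O(\varepsilon)$, multiplying the sample size by $O(\log|S|/\log(1/\varepsilon)+\log(1/\varepsilon))$. For $L$ binary attributes and small $\varepsilon\ge 2^{-\sqrt L}$, the resulting factor $L/\log(1/\varepsilon)$ is optimal. An explicit class of normal processes forces it on every detector that consults the misuse density only at the transaction being judged. For classes closed under mixing, the factor is $O(\log(D/\varepsilon))$, whatever the size of $S$. Finally, if $d$ training transactions suffice to recognize sessions of length $k$ from any specified density that is $\varepsilon$-far from normal, then $O(k(d+k)\log|S|)$ transactions suffice to estimate the normal density within $\varepsilon$ with probability $2/3$. At constant accuracy this bound is also optimal.**

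***Index Terms*— Anomaly detection, audit trail analysis, density estimation, distribution testing, sample complexity.**

## I. Introduction

Helman and Liepins [8] formulated misuse detection as the problem of separating a normal process with density $n$ from a misuse process with density $m$. The optimal detector thresholds the ratio $m/n$. In practice, however, $n$ is known only through a historical database that is tiny in comparison with the transaction space. They accordingly divided detection systems into *modeling* approaches, which estimate the densities, and *nonmodeling* approaches, which do not.

This division raises a basic question. Can a nonmodeling system approach optimal detection with far less data than a model would need? Helman and Liepins argued that such systems cannot wholly escape the difficulties of modeling. Vapnik [15], in contrast, advised against estimating a density when only a decision is wanted. The goal of this paper is to determine the exchange rate between the two approaches, without structural assumptions on the normal process.

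### A. Formulating the Comparison

Against a single misuse density the comparison says little. If $m$ is concentrated on transactions that are never normal, detection needs no data, however difficult $n$ is to estimate. But a single misuse density is not what a designer faces. The program outlined in [8] uses several surrogate misuse models and revises them over time, and a good estimate of $n$ serves all of them.

We ask the same of a nonmodeling method. It is told the misuse density and the prior probability of misuse, and it must be nearly optimal whatever these are. It may use this information in any way, or ignore it.

### B. An Overview of the Results and of Earlier Work

We obtain four results.

1) Every such method can be converted into a density estimator of comparable accuracy. For $L$ binary attributes and small excess error $\varepsilon\ge2^{-\sqrt L}$, the sample size grows by a factor $O(L/\log(1/\varepsilon))$ (Theorem 1).
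2) If the class of possible normal densities is closed under mixing, the factor is only logarithmic in $1/\varepsilon$ and in the detector's own sample size (Theorem 2).
3) For general classes the factor in 1) is optimal, even if models need not be normalized and are judged only by the detectors they produce (Theorem 3).
4) A much weaker ability, that of recognizing whole sessions of misuse, also implies a bound on the cost of modeling. At constant accuracy this bound is optimal (Theorems 4 and 5).

That a good density estimate yields a good classifier is classical [3, Ch. 2]. In the other direction, Yang [17] showed that classification and estimation of conditional class probabilities have the same minimax rates for many nonparametric classes. Langford and Zadrozny [11] recover class probabilities from classifiers by varying the error costs. Their reduction keeps the two densities fixed, and so says little about $n$ where $n$ greatly exceeds $m$.

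Boosting methods build a density by repeatedly discriminating the data from the current estimate [2], [16]. The usual entropy analysis of such schemes, as in [1] and [7], gives $O(\varepsilon^{-2}\log|S|)$ rounds. This is the best general conversion known to us. Theorem 1 replaces the factor $\varepsilon^{-2}$ by $1/\log(1/\varepsilon)$, at an additive cost of $\log(1/\varepsilon)$. We know of no earlier matching lower bound on the sample size.

Result 4) bears on the relation between testing and estimation. Gerber and Polyanskiy [5] observed, for several standard classes, that the sample size for estimation is of the order of $\varepsilon^2$ times the square of that for goodness-of-fit testing; see also [4]. Jia and Polyanskiy [10] proved an inequality of this kind for Gaussian sequence models with convex orthosymmetric parameter sets. Our bound is weaker on those standard classes, but it holds for every class on a finite space, provided that the null hypothesis may range over the convex hull of the class.

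Section II gives the definitions. Section III recovers a model from a detector, and Section IV shows that the cost of doing so is unavoidable. Section V treats sessions and rankings.

## II. Detection Objectives and Sample Sizes

### A. Excess Error

The transaction space $S$ is finite, and a *density* is a probability distribution on $S$. We write $\|v\|=\sum_x|v(x)|$ and $t_+=\max(t,0)$. The symbol $\log$ denotes the base 2 logarithm. All implied constants are absolute.

The historical database $DB$ consists of independent draws from $n$. A new transaction is drawn from $n$ with probability $\lambda$, and from $m$ otherwise. A binary detector $MD:S\to\{0,1\}$ *flags* $x$ if $MD(x)=1$. Its error is

$$\lambda\, n(MD=1)+(1-\lambda)\,m(MD=0).$$

The least possible error is $\sum_x\min(\lambda n(x),(1-\lambda)m(x))$ [8, Theorem 1]. Subtracting gives the *excess error*

$$\sum_{MD(x)=0}\big((1-\lambda)m(x)-\lambda n(x)\big)_+\;+\sum_{MD(x)=1}\big(\lambda n(x)-(1-\lambda)m(x)\big)_+ . \tag{1}$$

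Assigning unequal costs to the two kinds of mistake amounts, up to scale, to changing $\lambda$.

### B. Methods and Models

*Definition 1:* A *detection method* receives $m$, $\lambda$, and $DB$, and returns a binary detector, possibly at random. It is *$\varepsilon$-accurate for $n$* if its expected excess error is at most $\varepsilon$ for every density $m$ and every $\lambda\in(0,1)$.

*Definition 2:* A detection method is *pointwise* if its verdict on $x$ depends only on $DB$, $x$, $\lambda$, the number $m(x)$, and its internal randomness.

*Example 2.1:* A modeling approach computes a function $\bar n\ge0$ from $DB$ and flags $x$ when $(1-\lambda)m(x)>\lambda\bar n(x)$. This method is pointwise, whether or not $\bar n$ sums to one. The contribution of $x$ to (1) is at most $\lambda|n(x)-\bar n(x)|$, so the excess error is at most $\|n-\bar n\|$. □

*Definition 3:* Fix a class $\mathcal N$ of possible normal densities. Then $\mathrm{Det}(\varepsilon)$ is the least positive sample size for which some method is $\varepsilon$-accurate for all $n\in\mathcal N$. The same quantity for pointwise methods is $\mathrm{Pw}(\varepsilon)$. Finally, $\mathrm{Mod}(\varepsilon)$ is the least positive sample size for which some estimator returns a density $\bar n$ with $E\|\bar n-n\|\le\varepsilon$ for all $n\in\mathcal N$.

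By Example 2.1,

$$\mathrm{Det}(\varepsilon)\le\mathrm{Pw}(\varepsilon)\le\mathrm{Mod}(\varepsilon). \tag{2}$$

## III. Recovering a Model from a Detector

Let $q$ be any positive function on $S$. Run a detection method with $m=q/\|q\|$ and $\lambda=1/(1+\|q\|)$, so that $(1-\lambda)m=\lambda q$. We read a flag on $x$ as the answer *down*, asserting that $n(x)\le q(x)$, and the absence of a flag as the answer *up*. If the method is $\varepsilon$-accurate for $n$, then (1) gives

$$E\Big[\sum_{x\text{ up}}(q(x)-n(x))_+ +\sum_{x\text{ down}}(n(x)-q(x))_+\Big]\le\varepsilon(1+\|q\|). \tag{3}$$

We can therefore search for all the values $n(x)$ at once. Two difficulties arise. The final error must be governed by the average of the losses (3) over the rounds, and not by their sum. Also, the search must seldom overshoot by much, because (3) deteriorates as $\|q\|$ grows.

### A. Searching with Wrong Answers

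We use Horstein's bisection rule [9] with a power law as the starting measure. The weight argument for part b) below is in the tradition of searching with lies [13]. Part a) controls overshooting.

Fix $u>0$, $J\ge2$, and a positive integer $\kappa$. Put $p=1/\log J$ and $T=8\kappa$. Begin with the probability measure $\pi_0$ on $(u,\infty)$ given by $\pi_0((y,\infty))=(u/y)^p$.

In round $t=1,\dots,T$, query the median $q_t$ of $\pi_{t-1}$ and receive the answer up or down. To obtain the probability measure $\pi_t$, multiply the density by $3/2$ on the side of $q_t$ named by the answer, and by $1/2$ on the other side. The output $\hat z$ is the $\kappa$th largest query answered up, or $u$ if there are fewer than $\kappa$ such answers.

*Lemma 1:* For an arbitrary sequence of answers and any $z\ge0$, let

$$\Gamma=\sum_{t\text{ up}}(q_t-z)_+ +\sum_{t\text{ down}}(z-q_t)_+ .$$

a) We have $\sum_t q_t\le TJu+4J(Tz+\Gamma)$.

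b) If $R\ge1$, $\varepsilon>0$, and $2^\kappa\ge R^p/(p\varepsilon)$, then

$$|\hat z-z|\le u+\varepsilon z+(z-Ru)_+ +\Gamma/\kappa .$$

*Proof:* For a), fix $y\ge Ju$ and follow the ratio

$$\phi_t=\frac{\pi_t((y/J,y])}{\pi_t((y,\infty))}.$$

Since $J^p=2$, we have $\phi_0=1$. A down answer multiplies the density by a nonincreasing function, so it cannot decrease $\phi$. If its query exceeds $y$, the numerator is multiplied by $3/2$, while the denominator $G$ becomes $3G/2-1/2\le G$. Such an answer therefore multiplies $\phi$ by at least $3/2$. An up answer leaves $\phi$ unchanged if its query is at most $y/J$, and otherwise multiplies it by at least $1/3$.

Let $\alpha$ count the down answers with query above $y$, and let $\beta$ count the up answers with query above $y/J$. Just before any query above $y$, the denominator exceeds $1/2$, and so $\phi<1$. If $\alpha\ge1$, applying this to the last of the $\alpha$ down answers gives $(3/2)^{\alpha-1}<3^\beta\le(3/2)^{3\beta}$. Hence $\alpha\le3\beta$ in every case. Integrating over $y\ge Ju$ yields

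$$\sum_{t\text{ down}}(q_t-Ju)_+\le3J\sum_{t\text{ up}}q_t .$$

Part a) follows because $\sum_{t\text{ up}}q_t\le Tz+\Gamma$.

For b), suppose first that $z\le\hat z$. Either $\hat z=u$, or there are $\kappa$ up answers with query at least $\hat z$, in which case $\Gamma\ge\kappa(\hat z-z)$. The bound holds in both cases.

Suppose now that $z>\hat z$. Let $z^*$ be the $\kappa$th smallest query answered down, or $\infty$ if there is none, and put $y=\min(z,z^*,Ru)$. Since $\Gamma\ge\kappa(z-z^*)_+$, we have $z-y\le\Gamma/\kappa+(z-Ru)_+$. It remains to show that $y-\hat z\le\varepsilon z$, and we may assume that $y>\hat z$.

Each point of $(\hat z,y)$ is contradicted by fewer than $\kappa$ up answers and fewer than $\kappa$ down answers. The density there has thus been multiplied by at least $(3/2)^{8\kappa}3^{-2\kappa}\ge2^\kappa$. Consequently

$$(u/\hat z)^p-(u/y)^p=\pi_0((\hat z,y))\le2^{-\kappa}.$$

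Multiplying by $(y/u)^p\le R^p$ gives $p\ln(y/\hat z)\le(y/\hat z)^p-1\le p\varepsilon$. Therefore $y-\hat z\le y\ln(y/\hat z)\le\varepsilon z$. □

### B. The Conversion Theorem

A *pass* runs this search for all transactions in parallel. It estimates the amount by which $n$ exceeds a given function $g$.

*Lemma 2:* Let a method be $\varepsilon$-accurate for $n$. Let $g\ge0$ and $u>0$ be functions on $S$, let $R\ge1$, and let $2\le J\le1/(8\varepsilon)$. Put $z=(n-g)_+$ and

$$\kappa=\Big\lceil\frac{\log R}{\log J}+\log\frac{\log J}{\varepsilon}\Big\rceil .$$

With $8\kappa$ calls to the method, on independent databases, we can compute a function $\hat z>0$ such that

$$E\|\hat z-z\|\le\|u\|+\varepsilon+\|(z-Ru)_+\|+16\varepsilon\big(1+\|g\|+J\|u\|+4J\|z\|\big). \tag{4}$$

*Proof:* Run one search for each $x$, with parameter $u(x)$. In round $t$ the queries form a function $q_t$ on $S$. Answer them all with a single call, using $g+q_t$ in place of $q$ in (3) and a fresh database.

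Let $\Gamma(x)$ be the quantity of Lemma 1 for the target $z(x)$. Put $Q=E\sum_t\|q_t\|$ and $G=E\|\Gamma\|$. Both are finite, since there are finitely many answer sequences. Observe that $(q_t-z)_+\le(g+q_t-n)_+$ and $(z-q_t)_+=(n-g-q_t)_+$. Applying (3) conditionally on the earlier rounds, we obtain

$$G\le\varepsilon\big(T+T\|g\|+Q\big).$$

Lemma 1a) gives $Q\le TJ\|u\|+4J(T\|z\|+G)$. As $4J\varepsilon\le1/2$, these two inequalities imply

$$G\le2\varepsilon T\big(1+\|g\|+J\|u\|+4J\|z\|\big).$$

The choice of $\kappa$ meets the condition of Lemma 1b). Summing that bound over $x$, and using $\|z\|\le1$ and $T=8\kappa$, proves (4). □

A large $J$ makes a pass short but inaccurate. The inaccuracy is proportional to the mass $\|z\|$ still to be found, however, and so a second short pass can repair the first.

*Theorem 1:* Let $0<\varepsilon\le1/64$, let $m_0$ be a positive density, and let $\rho\ge1$. Any detection method with sample size $D$ can be converted into a density estimator with sample size

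$$O\Big(D\Big(\frac{\log\rho}{\log(1/\varepsilon)}+\log\frac1\varepsilon\Big)\Big)$$

such that, for every $n$ for which the method is $\varepsilon$-accurate,

$$E\|\bar n-n\|=O\big(\varepsilon+\|(n-\rho m_0)_+\|\big).$$

In particular, taking $m_0$ uniform and $\rho=|S|$ gives expected error $O(\varepsilon)$.

*Proof:* Put $\eta=\|(n-\rho m_0)_+\|\le1$. We make three passes, and apply Lemma 2 to each conditionally on the preceding ones.

In the first pass, take $g=0$, $u=\varepsilon m_0$, $R=\rho/\varepsilon$, and $J=\varepsilon^{-1/2}$. By (4), its output $v_1$ satisfies

$$e_1:=E\|v_1-n\|\le\eta+O(\sqrt\varepsilon).$$

In the second pass, take $g=v_1$ and keep $u$, $R$, and $J$. The target $z=(n-v_1)_+$ satisfies $z\le n$ and $\|z\|\le\|v_1-n\|$. Also $\|g\|\le1+\|v_1-n\|$. The output $v_2$ therefore satisfies

$$e_2:=E\|v_2-z\|\le\eta+O(\varepsilon)+O(\sqrt\varepsilon\,e_1)=O(\varepsilon+\eta).$$

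Let $\mu=v_1+v_2$. Since $(n-\mu)_+=(z-v_2)_+$, we have $E\|(n-\mu)_+\|\le e_2$. Since $v_1+z=\max(v_1,n)$, we have $E\|\mu\|\le1+e_1+e_2=O(1)$.

In the third pass, take $g=0$, $u=\varepsilon\mu$, $R=1/\varepsilon$, and $J=2$. Its output $v_3$ satisfies

$$E\|v_3-n\|\le\varepsilon E\|\mu\|+\varepsilon+e_2+16\varepsilon\big(9+2\varepsilon E\|\mu\|\big)=O(\varepsilon+\eta).$$

Return $\bar n=v_3/\|v_3\|$. Normalizing at most doubles the error, because $\|\bar n-v_3\|=\big|1-\|v_3\|\big|\le\|n-v_3\|$.

Each of the first two passes makes $O(\log\rho/\log(1/\varepsilon)+\log(1/\varepsilon))$ calls, and the third makes $O(\log(1/\varepsilon))$. □

Note that no class $\mathcal N$ enters the conversion. The estimator succeeds on each individual normal process for which the detection method is accurate.

### C. Classes Closed Under Mixing

If any pooling of legitimate workloads is again legitimate, then $\mathcal N$ is convex. In this case the size of the transaction space drops out of the bound.

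*Theorem 2:* There is an absolute constant $C'$ with the following property. If $\mathcal N$ is convex, $0<\varepsilon\le1/64$, and $D=\mathrm{Det}(\varepsilon)$, then

$$\mathrm{Mod}(C'\varepsilon)=O\big(D\log(D/\varepsilon)\big).$$

*Proof:* Put $I=\lceil D/\varepsilon\rceil$ and $\rho'=I/\varepsilon$, and choose any $n_0\in\mathcal N$. For $j=1,\dots,I$, let $s_j=n_0+\dots+n_{j-1}$, and choose if possible $n_j\in\mathcal N$ with $\|(n_j-\rho's_j)_+\|>12\varepsilon$.

Suppose that some step $j$ is impossible. Define $\rho m_0$ to be $\rho's_j$ plus the uniform density. Then $\rho\le I^2/\varepsilon+1$, and $\|(n-\rho m_0)_+\|\le12\varepsilon$ throughout $\mathcal N$. Theorem 1 gives the result. We complete the proof by showing that the $I$ steps cannot all be possible.

If they are, let $E_j=\{x:n_j(x)>\rho's_j(x)\}$. Then $n_j(E_j)>12\varepsilon$, while $n_i(E_j)\le1/\rho'$ for $i<j$. The sets $E_j'=E_j\setminus\bigcup_{i>j}E_i$ are disjoint, and

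$$(n_j-n_0)(E_j')\ge12\varepsilon-I/\rho'=11\varepsilon.$$

Let $\xi_1,\dots,\xi_I$ be independent uniform signs. Take $\lambda=1/2$ and

$$m=\frac1{2I}\sum_j(n_j+n_0),\qquad n=m+\frac1{2I}\sum_j\xi_j(n_j-n_0).$$

Thus $n$ is a uniform mixture of $I$ components, the $j$th being $n_j$ or $n_0$ according to $\xi_j$. In particular $n\in\mathcal N$. Conditioning on $\xi_j$ shows that $E|(n-m)(E_j')|\ge11\varepsilon/(2I)$, so $E\|n-m\|\ge11\varepsilon/2$. The optimal error is $1/2-\|n-m\|/4$, and its expectation is at most $1/2-11\varepsilon/8$.

A detector that flags the set $F$ has error $1/2+(n-m)(F)/2$. Condition on $DB$, on the components from which its transactions were drawn, on the signs of those components, and on the method's randomness. Then $F$ is fixed, and all but at most $D$ of the signs remain uniform. Hence $E(n-m)(F)\ge-D/(2I)\ge-\varepsilon/2$. The expected excess error of every method is therefore at least $11\varepsilon/8-\varepsilon/4>\varepsilon$, contradicting the definition of $D$. □

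## IV. Detecting Misuse Without a Model

The factor in Theorem 1 might appear to be an artifact of using fresh data in each round. We now show that no estimator can avoid it.

### A. Transactions That Check One Another

In this section vectors and matrices are over the field $\mathbb F_2$, and $K$ and $\ell$ are positive integers.

*Definition 4:* In the *basic class* $\mathcal B(K,\ell)$, a transaction is a triple $(j,a,b)$ with *address* $j\in\{1,\dots,K\}$ and $a,b\in\mathbb F_2^\ell$. A normal process is specified by symmetric $\ell\times\ell$ matrices $A_1,\dots,A_K$. It draws $j$ and $a$ uniformly and sets $b=A_ja$.

The *defect* of a transaction is $e=b+A_ja$, and the transaction is *regular* if $e=0$. Two transactions $(j,a,b)$ and $(j',a',b')$ *conflict* if $j=j'$ and $a\cdot b'\ne a'\cdot b$. Conflicts can be recognized without knowing the matrices. Because $A_j$ is symmetric,

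$$\text{a regular }(j,a',b')\text{ conflicts with }(j,a,b)\iff a'\cdot e=1. \tag{5}$$

Each normal transaction thus acts as a rule. Regular transactions always pass it, and a fixed irregular transaction fails it with probability $1/(2K)$. Similar algebra underlies the contrast between testing and learning quantum stabilizer states [6], [12].

*Example 4.1:* Flag $x$ if it conflicts with a member of $DB$, or if $(1-\lambda)m(x)>\lambda/(K2^\ell)$. This detector departs from the optimal one only on irregular transactions that have no conflict with $DB$. Its expected excess error is therefore at most $(1-1/(2K))^D$. With $K=1$, twenty transactions bring it below $10^{-6}$, for every misuse density and any number of attributes. □

*Lemma 3:* Let $\ell\ge10$ and $D\le K\ell/8$. For every density estimator with sample size $D$, there is an $n\in\mathcal B(K,\ell)$ for which $\Pr\{\|\bar n-n\|\le1\}\le5/8$.

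*Proof:* Draw the matrices independently and uniformly, and condition on $DB$ and $\bar n$. Call an address *crowded* if it occurs more than $\ell/2$ times in $DB$. At most $K/4$ addresses are crowded.

At an uncrowded address $j$, let $U_j$ be the span of the observed vectors $a$. The matrix $A_j$ is uniform on a coset of the space of symmetric matrices that vanish on $U_j$. This space contains $vv^{\mathsf T}$ for each $v\in U_j^\perp$. If $a\notin U_j$, the vectors $v\in U_j^\perp$ with $v\cdot a=1$ span $U_j^\perp$, and each satisfies $vv^{\mathsf T}a=v$. Hence $A_ja$ is uniform on a set of at least $2^{\ell/2}$ vectors.

Consider the overlap $\sum_x\min(\bar n(x),n(x))=1-\|\bar n-n\|/2$. Crowded addresses contribute at most $1/4$. At the other addresses, transactions with $a\in U_j$ contribute at most $2^{-\ell/2}$. Each remaining transaction is regular with probability at most $2^{-\ell/2}$, so together they contribute at most $2^{-\ell/2}$ in expectation. The expected overlap is thus at most $5/16$, and Markov's inequality completes the proof. □

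### B. A Separation from All Pointwise Methods

The detector of Example 4.1 could still be regarded as a modeling approach, with an estimate $\bar n$ that is far from normalized. We next modify the class so that no pointwise method can succeed with little data.

*Definition 5:* In the *extended class* $\mathcal E(K,\ell)$, a transaction is $(j,a,b,c,s)$, where $c\in\mathbb F_2^\ell$ and $s\in\mathbb F_2$. A normal process generates $(j,a,b)$ as before, draws $c$ uniformly, and sets the *check bit* $s=c\cdot A_je_1$. Here $e_1$ is the first unit vector.

Defects, regularity, and conflicts are defined from $(j,a,b)$ as before. A transaction is *valid* if it is regular and has the correct check bit. The normal density equals $\nu=1/(K4^\ell)$ on valid transactions and zero elsewhere.

*Theorem 3:* The class $\mathcal E(K,\ell)$ has the following properties.

a) For every even $D$, there is a method with sample size $D$ that is $18e^{-D/(4K)}$-accurate for every $n$ in the class.

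b) For every pointwise method with sample size $D$, there are an $n$ in the class and a density $m$ for which, at $\lambda=1/2$, the optimal error is $1/4$ while the method's expected error is at least $1/2-2^{-\ell}e^{3D/K}$.

In particular, $\mathrm{Det}(\varepsilon)=O(K\log(1/\varepsilon))$ for $\varepsilon\le1/2$, whereas $\mathrm{Pw}(1/5)>K\ell/8$ for $\ell\ge10$.

*Proof:* For a), call $x$ *heavy* if $(1-\lambda)m(x)>\lambda\nu$. Set $w(x)=0$ if $x$ is heavy, and $w(x)=(1-\lambda)m(x)$ otherwise. Then $w\le\nu$. Let $W_j$ be the total weight $w$ at address $j$, so that $\sum_jW_j\le1$.

Split $DB$ into halves $DB_1$ and $DB_2$. Let $P_j$ be the set of transactions at address $j$ that have no conflict with $DB_1$, and let

$$G_j=\big\{x\in P_j:\ w(\{x'\in P_j: x'\text{ conflicts with }x\})\le w(P_j)/8\big\}.$$

Declare address $j$ *decoded* if both of the following hold.

1) For some matrix $\hat A_j$, the set $G_j$ consists of exactly the transactions at address $j$ with $b=\hat A_ja$.
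2) Every transaction of $DB_2$ at address $j$ lies in $G_j$.

Flag a transaction at address $j$ if it is heavy, if it lies outside $P_j$, or if $j$ is decoded and $s\ne c\cdot\hat A_je_1$.

Put $\theta=(1-1/(2K))^{D/2}\le e^{-D/(4K)}$. Say that a vector $e\ne0$ *survives* at $j$ if $a'\cdot e=0$ for every transaction of $DB_1$ at that address. This event has probability $\theta$. Flagging a heavy transaction is always optimal, so there are only three sources of excess error.

*Irregular transactions that are not flagged.* Let $F_j$ be the weight of the irregular members of $P_j$. By (5), $EF_j\le\theta W_j$. The expected total contribution is at most $\theta$.

*Valid transactions that are flagged but not heavy.* These occur only if an address is decoded with $\hat A_j\ne A_j$. The matrix $\hat A_j$ is determined by $DB_1$, and a wrong matrix passes condition 2) with probability at most $\theta$. The loss at one address is at most $1/K$. The expected total contribution is again at most $\theta$.

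*Regular transactions with a wrong check bit that are not flagged.* Let $\tau$ be the weight of all regular transactions at address $j$. The loss at $j$ is at most $\tau$, so assume that $\tau>0$. Let $f$ be the distribution of $a$ when a regular transaction at $j$ is drawn with probability $w/\tau$. Then $f(a)\le2^{\ell+1}\nu/\tau$, and Parseval's identity gives

$$\sum_e\Big(\sum_af(a)(-1)^{a\cdot e}\Big)^2=2^\ell\sum_af(a)^2\le\frac2{K\tau}.$$

Call $e\ne0$ *weak* if $f(\{a:a\cdot e=1\})<1/4$. Each weak vector contributes more than $1/4$ to the left side, so there are at most $8/(K\tau)$ of them.

Suppose that no weak vector survives at $j$ and that $F_j\le\tau/8$. Then $\tau\le w(P_j)\le9\tau/8$. A regular transaction conflicts only with irregular ones, and therefore lies in $G_j$. An irregular member of $P_j$ has a defect that survives and hence is not weak. By (5) it conflicts with weight at least $\tau/4$, and therefore lies outside $G_j$. Thus $j$ is decoded with $\hat A_j=A_j$, and there is no loss of this third kind.

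By the union bound and Markov's inequality, the supposition fails with probability at most $8\theta/(K\tau)+8\theta W_j/\tau$. The expected loss at $j$ is at most $8\theta(1/K+W_j)$, and these bounds sum to at most $16\theta$. Adding the three contributions proves a).

For b), draw the matrices independently and uniformly. Let $n^*$ be $n$ with the check bit reversed, and let $m=(n+n^*)/2$. The optimal error is $1/4$, and the error of any detector equals

$$\tfrac12+\tfrac14\big(n(MD=1)-n^*(MD=1)\big). \tag{6}$$

Every regular transaction has $m(x)=\nu/2$. On such transactions, a pointwise verdict is therefore a function of $DB$, $x$, and independent randomness. Let $X$ be drawn from $n$, and let $X^*$ be $X$ with its check bit reversed. It suffices to bound the total variation distance between $(DB,X)$ and $(DB,X^*)$.

Condition on the fields $j$, $a$, and $c$ of all $D+1$ transactions. Suppose that $h$ members of $DB$ share the address $j$ of $X$. Let $U$ be spanned by their vectors $a$ and $c$, together with the vector $a$ of $X$. Let $c_X$ be the vector $c$ of $X$.

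If neither $e_1$ nor $c_X$ lies in $U$, there is a $v\in U^\perp$ with $v\cdot e_1=v\cdot c_X=1$. Replacing $A_j$ by $A_j+vv^{\mathsf T}$ preserves the distribution of the matrices, leaves $DB$ unchanged, and turns $X$ into $X^*$. In this case the two conditional distributions coincide.

Given $h$, the space $U$ is spanned by $2h+1$ independent uniform vectors. Each of $e_1$ and $c_X$ therefore lies in $U$ with probability at most $2^{2h+1-\ell}$. Since $E4^h=(1+3/K)^D\le e^{3D/K}$, the total variation distance is at most $2^{2-\ell}e^{3D/K}$. Substituting in (6) proves b) on average over the matrices, and hence for some choice of them.

Finally, if $D\le K\ell/8$ and $\ell\ge10$, then $2^{-\ell}e^{3D/K}<1/20$. The expected excess error in b) then exceeds $1/5$. □

*Corollary 1:* There are absolute constants $C$ and $\varepsilon_0>0$ such that, for $S=\{0,1\}^L$ and $2^{-\sqrt L}\le\varepsilon\le\varepsilon_0$, both

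$$\sup_{\mathcal N}\frac{\mathrm{Mod}(C\varepsilon)}{\mathrm{Det}(\varepsilon)}\qquad\text{and}\qquad\sup_{\mathcal N}\frac{\mathrm{Pw}(C\varepsilon)}{\mathrm{Det}(\varepsilon)}$$

are $\Theta(L/\log(1/\varepsilon))$.

*Proof:* Let $C$ be the constant in the error bound of Theorem 1, and let $\varepsilon_0=\min(1/256,1/(5C))$. The upper bounds follow from Theorem 1 and (2), since $\log(1/\varepsilon)\le L/\log(1/\varepsilon)$.

For the lower bounds, note that $L\ge64$. Take $K=2^i$ for any $0\le i\le L/2$, and $\ell=\lfloor(L-i-1)/3\rfloor\ge10$. Embed $\mathcal E(K,\ell)$ in $S$ by setting the unused attributes to zero. The method of Theorem 3a) keeps its guarantee if it also flags every transaction in which an unused attribute is nonzero. Thus $\mathrm{Det}(\varepsilon)=O(K\log(1/\varepsilon))$ and $\mathrm{Pw}(C\varepsilon)=\Omega(KL)$. □

*Discussion:* Since $K$ may be exponentially large in $L$, the saving is a true multiplicative factor and not a fixed overhead. The proof also shows where it comes from. A misuse model that seldom produces regular transactions is exposed by simple rules. One that often produces them must either concentrate on a few, which can be flagged outright, or contain a great deal of information about the normal process. A small database suffices to extract that information. A pointwise method has no access to it.

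## V. Sessions and Rankings

A security officer may be content to recognize an abnormal session without judging each of its transactions optimally. We show that even this ability bounds the cost of modeling.

### A. From Session Tests to Models

*Definition 6:* Let $d\ge0$ and $k\ge1$. A *$(d,k,\varepsilon)$ session test* for $\mathcal N$ against $m$ receives $d$ normal transactions and, independently, a session of $k$ independent transactions. The session is drawn entirely from $n$ or entirely from $m$. For every $n\in\mathcal N$ with $\|n-m\|>\varepsilon$, the test must name the source correctly with probability at least $2/3$ in each case.

The next proof uses the chain rule for Bayesian predictive densities, a familiar tool in density estimation [18].

*Theorem 4:* Suppose that $\mathcal N$ has a $(d,k,\varepsilon)$ session test against every $m$ in its convex hull. Then some density estimator, using at most $26k(d+21k)\ln|S|$ transactions, satisfies $\Pr\{\|\bar n-n\|\le\varepsilon\}\ge2/3$ for every $n\in\mathcal N$.

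*Proof:* First let $n$ be drawn from a finitely supported prior on $\mathcal N$, and let $X_1,X_2,\dots$ be independent draws from $n$. Write $X^t=(X_1,\dots,X_t)$. Let $m_t$ be the conditional density of $X_{t+1}$ given $X^t$; it lies in the convex hull of $\mathcal N$. By exchangeability, the entropies $h_t=H(X_{t+1}\mid X^t)$, in natural units, form a nonincreasing sequence in $[0,\ln|S|]$.

Fix $t$, let $B$ be the indicator of $\|n-m_t\|>\varepsilon$, and suppose that $\Pr\{B=1\}>1/3$. For $s\ge t$ define

$$g_s=h_t-H(X_{s+1}\mid X^s,B).$$

Given $(X^t,B)$, the later transactions are exchangeable, so $g_s$ is nondecreasing. Also $E[-\ln m_t(X_{s+1})]=h_t$. Hence $g_s$ is the expected relative entropy of the law of $X_{s+1}$ given $(X^s,B)$ with respect to $m_t$.

Regard the $d$ transactions after time $t$ as a database, and the following $k$ as a session. Conditionally on $(X^t,B)$, compare their joint law with the law obtained by replacing the session with independent draws from $m_t$. By the chain rule, the expected relative entropy between these laws is $\sum_{s=t+d}^{t+d+k-1}g_s$.

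When $B=1$, the test against $m_t$ shows that the two laws have total variation distance at least $1/3$. By Pinsker's inequality, their relative entropy is then at least $2/9$. The sum is therefore at least $2/27$, and so $g_s\ge2/(27k)$ for all $s\ge t+d+k$.

Now $g_s=h_t-h_s+I(B;X_{s+1}\mid X^s)$, and the information terms sum over $s$ to at most $\ln2$. For one of the $20k$ indices with $t+d+k\le s<t+d+21k$, the information term is at most $(\ln2)/(20k)$. It follows that

$$h_t-h_{t+d+21k}\ge\frac2{27k}-\frac{\ln2}{20k}>\frac1{26k}.$$

This cannot hold at $t=i(d+21k)$ for all of $i=0,1,\dots,\lfloor26k\ln|S|\rfloor$, since the total decrease would exceed $\ln|S|$. At one of these times, therefore, the estimate $m_t$ succeeds with probability at least $2/3$ under the prior.

It remains to remove the prior. Randomized estimators with the stated sample size form a convex, weakly compact set. For each $n$, the success probability is an affine, upper semicontinuous function on this set. By the minimax theorem [14], maximization over estimators and minimization over priors on a finite subclass may be interchanged. Thus each finite subclass has one estimator that succeeds with probability at least $2/3$ on all of its members. The estimators that do so for a given $n$ form a closed set, and compactness yields one that works for all of $\mathcal N$. □

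The case $d=0$ is goodness-of-fit testing. If $k$ observations suffice to test every null hypothesis in the convex hull of a class against the members that are $\varepsilon$-far from it, then $O(k^2\log|S|)$ observations suffice to estimate every member.

Theorem 4 also applies to graded detectors, which assign real scores. For independent $X\sim n$ and $Y\sim m$, define the *misranking probability* of $MD$ as

$$\Pr\{MD(Y)<MD(X)\}+\tfrac12\Pr\{MD(Y)=MD(X)\}.$$

Up to the factor $\lambda(1-\lambda)$ and a term independent of the detector, this is the prioritization error of [8].

*Corollary 2:* Let $0<\varepsilon<1$. Suppose that, given any $m$, a method with sample size $D$ returns a graded detector whose expected misranking probability is within $\varepsilon$ of the minimum, for every $n\in\mathcal N$. Then $O(\varepsilon^{-2}(D+\varepsilon^{-2})\log|S|)$ transactions suffice to estimate every $n\in\mathcal N$ within $32\varepsilon$ with probability at least $2/3$.

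*Proof:* Let $V(x)=\Pr\{MD(Y)>MD(x)\}+\frac12\Pr\{MD(Y)=MD(x)\}$, which can be computed from $m$ and $MD$. Its mean under $m$ is $1/2$, and its mean under $n$ is one minus the misranking probability.

The indicator of $\{m>n\}$ has misranking probability $1/2-\|n-m\|/4$. If $\|n-m\|>32\varepsilon$, Markov's inequality therefore shows that, with probability at least $5/6$, the mean of $V$ under $n$ is at least $1/2+2\varepsilon$.

Take $k=\lceil2/\varepsilon^2\rceil$, and call a session normal if its average of $V$ is at least $1/2+\varepsilon$. By Chebyshev's inequality, each error probability is at most $1/6+1/8<1/3$. This is a $(D,k,32\varepsilon)$ session test, and Theorem 4 applies. □

### B. Optimality of the Session Bound

*Theorem 5:* Let $d\ge0$, let $k\ge200$ be even, let $K=\lfloor k(d+k)/200\rfloor$, and let $\ell\ge\max(10,\log K)$. The class $\mathcal B(K,\ell)$ has a $(d,k,1)$ session test against every density $m$. Nevertheless, estimating its members within $L_1$ distance $1$ with probability $2/3$ requires $\Omega(k(d+k)\log|S|)$ transactions.

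*Proof:* The second assertion follows from Lemma 3, since $\log|S|\le3\ell$. For the first, write $\nu=1/(K2^\ell)$, and let $m_j$ be the mass of $m$ at address $j$.

Suppose that $\sum_x(m(x)-\nu)_+\ge1/8$ or that $\sum_j(m_j-1/K)_+\ge1/8$. Accordingly, let $F$ consist of the transactions with $m(x)>\nu$, or of those at addresses with $m_j>1/K$. Then $m(F)-n(F)\ge1/8$ for every $n$ in the class. Attribute the session to $m$ if the frequency of $F$ in it is at least $m(F)-1/16$. By Chebyshev's inequality, each error probability is at most $64/k<1/3$.

Suppose now that both sums are below $1/8$. Form a *reference set* from $DB$ and the first half of the session, and simulate $k'=k/2$ new transactions from $m$. Call the session normal if its second half has no conflict with the reference set while the simulated batch has at least one.

If the session comes from $m$, these two batches are independent and identically distributed given the reference set. The session is then called normal with probability at most $1/4$.

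If the session comes from $n$, its second half has no conflict with the reference set, which consists of $d'=d+k/2$ normal transactions. We must show that the simulated batch is likely to have a conflict when $\|n-m\|>1$. Let $\beta_j$ be the mass of $m$ on irregular transactions at address $j$. Since $\sum_x(m(x)-n(x))_+>1/2$, our two assumptions give $\sum_j\beta_j>3/8$ and then $\sum_j\min(\beta_j,1/K)>1/4$.

For the analysis, independently mark each simulated irregular transaction at address $j$ with probability $\min(1,1/(K\beta_j))$. Let $Z$ count the conflicting pairs formed by a reference transaction and a marked one. By (5), $EZ\ge d'k'/(8K)$.

Disjoint pairs are independent. Given that one pair is counted, another pair sharing a member with it is counted with probability at most $1/K$. Hence $\mathrm{Var}\,Z\le(1+(d'+k')/K)\,EZ$. Since $d'\ge k'\ge100$ and $d'k'\ge50K$, Chebyshev's inequality gives

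$$\Pr\{Z=0\}\le\frac{8(K+d'+k')}{d'k'}\le0.32<\tfrac13 . \qquad □$$

## VI. Conclusion

We have compared modeling and nonmodeling approaches when transactions are independent and a method must be nearly optimal for every specified misuse density and prior. For $L$ binary attributes and small excess error $\varepsilon\ge2^{-\sqrt L}$, the largest saving available to a nonmodeling approach is a factor of order $L/\log(1/\varepsilon)$, allowing a constant factor in accuracy. The saving can thus grow without bound, but it cannot turn an exponential data requirement into a polynomial one. For classes closed under mixing it is at most logarithmic. For session tests we obtained a corresponding bound that is optimal at constant accuracy.

Several questions remain. We do not know whether the additive term $\log(1/\varepsilon)$ in Theorem 1, or the logarithm in Theorem 2, is necessary. Our results concern sample size only, and the conversion may present the detection method with misuse densities that are difficult to sample. Finally, the separating classes are algebraic. Whether real audit trails contain enough structure of this kind to realize a substantial saving is an empirical matter.
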